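# Smoothed Correlations in Time-Dependent Matrix Ensembles with Convex Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brézin and Zee computed the smoothed correlation between the eigenvalues of a Gaussian random matrix at two times, for a general kinetic term, and proposed that it does not depend on the potential. We study this proposal for real symmetric and hermitean matrices with an even potential and a uniformly convex action. The coupling need not be small, and the kinetic kernel may grow like any power greater than one. In the bulk, on every scale between $N^{-1+\epsilon}$ and $o(1)$, the density fluctuations at several nearby times are asymptotically jointly Gaussian, with the short-distance form of the Brézin–Zee covariance. On the scale of the whole spectrum the fluctuations are still Gaussian, but the Brézin–Zee formula can hold on an interval only if the potential is quadratic there. Time is periodic. The period is any number $T\ge1$ when $V''$ and $V'''$ are bounded, and is at most $e^{\sqrt N}$ for polynomial $V$.

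## I. Introduction

The smoothed correlation between the eigenvalues of a one-cut matrix ensemble depends on the potential only through the ends of the spectrum [1,2]. We ask how much of this universality remains when the matrix depends on time. We first define the model and recall what is known.

Let $\varphi(t)$ be an $N$ by $N$ real symmetric ($\beta=1$) or hermitean ($\beta=2$) matrix, periodic in $t$ with period $T=T_N\ge1$, with distribution
$$
P(\varphi)=\frac1Z\exp\Big\{-\frac{\beta N}2\int_0^T dt\ {\rm Tr}\big[\tfrac12\varphi K\varphi+V(\varphi)\big]\Big\}.\tag{1.1}
$$
Here $K$ multiplies the mode $e^{i\omega t}$ by $K(\omega)$. More precisely, the term in $V$ reweights the Gaussian process with propagator $c(t)/N$, where
$$
c(t)=\frac1T\sum_{\omega\in2\pi\mathbb Z/T}\frac{e^{i\omega t}}{K(\omega)}.\tag{1.2}
$$
We assume throughout:

**(K)** $K$ is even and continuous, and $K(\omega)/(1+|\omega|)^{1+\gamma}$ lies between two positive constants, for some $\gamma>0$.

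**(V)** $V$ is smooth and even, and $V''\ge-\kappa$ with $0\le\kappa<\min K$. Either $V''$ and $V'''$ are bounded, or $V$ is a polynomial and $T\le e^{\sqrt N}$.

For example, $V=g\varphi^4$ is allowed for every $g>0$, with $K=\omega^2+m^2$, $\omega^2+|\omega|+m^2$ or $\omega^4+\omega^2+m^2$.

The following is known.

(1.) For quadratic $V$, Brézin and Zee [3] found the large $N$ covariance. In integrated form their result reads
$$
\begin{aligned}
&{\rm Cov}\big({\rm Tr}f(\varphi(t)),{\rm Tr}\,g(\varphi(0))\big)\to\frac1{2\beta}\sum_{k\ge1}kf_kg_k\,q(t)^k\\
&\qquad=\frac1{2\beta\pi^2}\int_{-a}^a\!\int_{-a}^a d\mu\,d\nu\,f'(\mu)g'(\nu)\log\frac{\cosh u+\cos(\theta+\phi)}{\cosh u-\cos(\theta-\phi)} .
\end{aligned}\tag{1.3}
$$
Here $q=e^{-u(t)}$ is the normalized propagator, $\mu=a\sin\theta$, $\nu=a\sin\phi$, and $f_k,g_k$ are Chebyshev coefficients on $[-a,a]$. They proposed that the result is independent of $V$, and noted that their diagrams did not readily show this for the ensemble (1.1).

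(2.) Global space-time central limit theorems hold for matrices with independent entries [4] and for Dyson's Brownian motion in a potential [5]; see also [6]. Mesoscopic fluctuations of that motion are treated in [7]. These dynamics differ from (1.1).

(3.) For $\beta=2$ and $K=\omega^2+m^2$ the eigenvalues are free fermions. Eynard [8] computed their correlations at a physical level of rigor. Deleporte and Lambert [9] proved an equal-time central limit theorem whose variance does depend on $V$.

(4.) For a general kernel the angular variables cannot be integrated out, and (1.1) is a true multi-matrix model. For finitely many matrices at small coupling, global Gaussian fluctuations are proved in [10] and local universality in [11]. For the leading large $N$ limit of convex models see [12].

To state our results, let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\varphi(0)$ and $\bar\lambda_i=\mathbb E\lambda_i$. Write ${\rm tr}=N^{-1}{\rm Tr}$. Fix $0<\alpha<1$ and put
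$$
i_0=\lfloor\alpha N\rfloor,\qquad E=\bar\lambda_{i_0},\qquad \rho_N=\frac1\pi\,\mathbb E\,{\rm Im}\,{\rm tr}\frac1{\varphi(0)-E-iN^{-1/2}} .\tag{1.4}
$$
Let $I_r=\{i:|\bar\lambda_i-E|\le r\}$. If $\gamma\le2$, put $D_N=1$. If $\gamma>2$, then $\varphi$ is differentiable in mean square. In that case $D_N$ is the average of $N\,\mathbb E|\dot\varphi_{ij}(0)|^2/|c''(0)|$ over $i\ne j$ in $I_{N^{-1/2}}$, in an eigenbasis of $\varphi(0)$.

**Theorem 1.** *Assume (K) and (V). Then $\rho_N$ and $D_N$ stay between two positive constants for large $N$. Fix $\epsilon>0$, and let $\eta\to0$ with $\eta\ge N^{-1+\epsilon}$. Let $t_1,\dots,t_p\to0$ be times for which the finite limits*
$$
\Gamma_{jk}=\lim_{N\to\infty}\frac{2\pi\rho_ND_N}{\eta}\big[c(0)-c(t_j-t_k)\big]\tag{1.5}
$$
*exist. For real $f_1,\dots,f_p\in C_c^2(\mathbb R)$, the variables ${\rm Tr}f_j((\varphi(t_j)-E)/\eta)$, minus their means, converge in law and in moments to a Gaussian vector with covariance*
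$$
-\frac1{2\beta\pi^2}\iint d\mu\,d\nu\,f_j'(\mu)f_k'(\nu)\log\big[(\mu-\nu)^2+\Gamma_{jk}^2\big].\tag{1.6}
$$

Formula (1.6) is what (1.3) becomes for small $u$ and $\theta-\phi$. So at short distances the whole interaction is absorbed in $\rho_N$ and $D_N$. The condition $\eta\to0$ is essential.

**Theorem 2.** *Assume (K) and (V).*

*(a) Let $F=\sum_{j=1}^p{\rm Tr}f_j(\varphi(t_j))$, with fixed real $f_j\in C_c^\infty$ and arbitrary times. Then ${\rm Var}\,F\le C$, and $\mathbb Ee^{i\xi(F-\mathbb EF)}-e^{-\xi^2{\rm Var}F/2}\to0$ for every real $\xi$.*

*(b) Suppose the first line of (1.3) holds for all $t$ and all $f,g\in C_c^\infty$, with some $a>0$ and some $q:\mathbb R\to[-1,1]$ with $q(0)=1$. Then $V$ is quadratic on $[-a,a]$.*

We know of no earlier proof of (1.6) for a non-Gaussian ensemble (1.1) with a general kernel. We make no claim about non-convex actions or about the edge of the spectrum.

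Several ingredients are borrowed. Gaussian fluctuations are derived from loop equations as in [2], and the moment estimates follow the method of [13]. The Ward identities of Section IV are those of Pastur and Vasilchuk [14]. The proof of Theorem 2(a) is a second-order Poincaré argument in the manner of Chatterjee [15]. Two-resolvent laws for matrices built from independent entries appear in [16,17], and [17] combines them with loop equations. The main new step here is a two-resolvent law that uses only convexity bounds and symmetry.

Section II collects the consequences of convexity, and Section III treats a single time. Section IV solves a model problem, to which Section V reduces the problem of two times. Theorem 1 is proved in Section VI and Theorem 2 in Section VII. Polynomial potentials are handled in the Appendix.

## II. Convexity

Until the Appendix, $V''$ and $V'''$ are bounded. Constants never depend on $N$ or $T$. Since $c(0)$ lies between two positive constants, we rescale $\varphi$ so that $c(0)=1$. We may take $\epsilon\le1/2$. We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_p$ for the operator, Hilbert–Schmidt and $L^p(P)$ norms. "Unitary" means orthogonal when $\beta=1$.

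Let $e_t=K^{-1/2}\delta_t\in L^2[0,T]$, so that $(e_t,e_s)=c(t-s)$. Put $X(b)=\int b\,K^{1/2}\varphi\,dt$, so that $\varphi(t)=X(e_t)$. For real orthonormal $b_1,\dots,b_d$, the matrices $X_a=X(b_a)$ have a joint density $e^{-\beta NU/2}$, invariant under simultaneous unitary conjugation. With $\mathsf C_{ab}=(b_a,K^{-1}b_b)$, there is a constant $\Lambda$ such that
$$
\Lambda^{-1}\le{\rm Hess}\,U\le\Lambda,\qquad -\Lambda\mathsf C\le{\rm Hess}\,U-1\le\Lambda\mathsf C.\tag{2.1}
$$

To see this, complete the $b_a$ to a basis and keep finitely many terms of $\varphi(t)=\sum_a(b_a,e_t)X_a$. The action becomes
$$
S=\tfrac12\sum_a{\rm Tr}X_a^2+\int{\rm Tr}\,V(\varphi(t))\,dt.\tag{2.2}
$$
The eigenvalues of the Hessian of ${\rm Tr}\,V$ are divided differences of $V'$, and $\int(b,e_t)^2dt=(b,K^{-1}b)$. Hence $1-\kappa\mathsf C\le{\rm Hess}\,S\le1+\|V''\|_\infty\mathsf C$, where $0\le\mathsf C\le1/\min K$.

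Integrating out variables preserves the upper bound. By [18, Theorem 4.3] it replaces the lower bound by its Schur complement, which is the inverse of the corresponding corner of $(1-\kappa\mathsf C)^{-1}\le1+C\mathsf C$. This gives (2.1). These convexity inequalities survive removal of the cutoff, because $V\ge V(0)-\kappa x^2/2$ makes the weights uniformly integrable.

We shall use four consequences.

**(a) Concentration.** By the Bakry–Émery criterion [19],
$$
\|F-\mathbb EF\|_p\le C_pN^{-1/2}\big\|\,\|\nabla F\|_{\rm HS}\big\|_p\qquad(p\ge2),\tag{2.3}
$$
and a 1-Lipschitz $F$ deviates from its mean by more than $r$ with probability at most $2e^{-Nr^2/C}$. The same holds conditionally on $X_1$.

**(b) Norms of blocks.** Let $W$ be a centered random matrix obeying (a), and let $J$ be a set of at most $Nr$ indices. A net on the unit sphere gives $\|W_{JJ}\|\le C\sqrt r$ outside probability $2e^{-Nr}$. Since $V$ is even, $\varphi(0)$ is centered, and so its norm has bounded moments.

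**(c) Conditional laws.** The laws of $X_2$ given $X_1=x$ and given $X_1=x'$ can be coupled with mean square Hilbert–Schmidt distance at most $C\|x-x'\|_{\rm HS}^2$. Indeed, drive their Langevin equations with the same noise. The drifts differ by at most $\Lambda\|x-x'\|_{\rm HS}$, and each flow contracts at rate $1/\Lambda$.

**(d) Covariant maps.** Let $\Phi$ map matrices to matrices, commute with unitary conjugation, and be $L$-Lipschitz for $\|\cdot\|_{\rm HS}$. If $X={\rm diag}(\lambda_i)$, conjugation by signs shows that $\Phi(X)={\rm diag}(\Phi_i)$. Conjugation by a transposition gives $|\Phi_i-\Phi_j|\le L|\lambda_i-\lambda_j|$.

For real $x$, let $\zeta_x=\min_i(\Phi_i+L|\lambda_i-x|)$ be the lowest eigenvalue of $\Phi(X)+L|X-x|$. It is $2L$-Lipschitz in $X$ and $L$-Lipschitz in $x$. For $X=\varphi(0)$ and $\bar\zeta_x=\mathbb E\zeta_x$, we obtain
$$
|\Phi_i-\zeta_x|\le L|\lambda_i-x|,\qquad\|\zeta_x-\bar\zeta_x\|_p\le C_pLN^{-1/2}.\tag{2.4}
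$$

## III. One Time

Let $X=\varphi(0)$, with density $e^{-\beta NU/2}$. Apply (d) to $\Xi=\nabla U(X)$. For $z=x+iy$ with $|x-E|\le1$ and $1/N\le y\le1$, define
$$
G=\frac1{X-z},\qquad m={\rm tr}\,G,\qquad R={\rm tr}\,(\Xi-\bar\zeta_x)G .
$$
Since $\mathbb E\,{\rm Tr}\,\Xi=0$, (2.4) gives $|\bar\zeta_x|\le C$. Integration by parts along the vector field $G$ yields the loop equation
$$
\mathbb E\Big[\Big(m^2+\bar\zeta_xm+R+\frac{2-\beta}{\beta N}m'\Big)F\Big]=\frac2{\beta N^2}\,\mathbb E\,{\rm Tr}\,(G\nabla F).\tag{3.1}
$$
We have $|m'|\le|m|/y$. Both $|{\rm Tr}\,G\nabla m|$ and $|{\rm Tr}\,G\nabla\bar m|$ are at most $|m|/y^2$. By (2.4), $|\bar\zeta_xm+R|\le\Lambda+|\zeta_x||m|$. Taking $F=m^{k-2}\bar m^k$ and using Hölder's inequality, we get the first of the bounds
$$
\|m\|_p\le C_p,\qquad\mathbb E\,{\rm tr}|G|\le C\log(2/y).\tag{3.2}
$$
The second follows from the first by a dyadic decomposition around $x$.

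Next, $N\nabla R=({\rm Hess}\,U)G-G(\Xi-\bar\zeta_x)G$. By (2.4) its Hilbert–Schmidt norm is at most $C(1+|\zeta_x-\bar\zeta_x|/y)\|G\|_{\rm HS}$. Also $\|G\|_{\rm HS}^2=N\,{\rm Im}\,m/y$. Thus (2.3) gives
$$
\|R-\mathbb ER\|_p\le\frac{C_p}{Ny}\Big(\sqrt y+\frac1{\sqrt{Ny}}\Big).\tag{3.3}
$$

Put $\Delta(z)=\mathbb ER-\bar\zeta_x^2/4$ and $\Pi=(m+\bar\zeta_x/2)^2+\Delta$. With $F=\Pi^{k-1}\bar\Pi^k$, equations (3.1)–(3.3) give
$$
\|\Pi\|_{2k}^{2k}\le\frac{C_k}{Ny}\|\Pi\|_{2k}^{2k-1}+\frac{C_k}{(Ny)^2}\|\Pi\|_{2k}^{2k-2},\qquad\text{hence}\qquad\|\Pi\|_p\le\frac{C_p}{Ny}.\tag{3.4}
$$

The function $\Delta$ is nearly constant and nearly real. Indeed, (2.4) and (3.2) give
$$
|\partial_x\Delta|+|\partial_y\Delta|\le C\log\frac2y+\frac C{y\sqrt N},\qquad|{\rm Im}\,\Delta|\le Cy\log\frac2y+\frac C{\sqrt N}.
$$
Let $\mathcal B_h$ be the box $|x-E|\le h$, $1/N\le y\le h$. Join any two of its points by going up to height $h$, across, and down. We find that on $\mathcal B_h$ both the oscillation of $\Delta$ and $|{\rm Im}\,\Delta|$ are at most $C\chi(h)$, where
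$$
\chi(h)=h\log(2/h)+N^{-1/2}\log N.\tag{3.5}
$$

We also need a lower bound on the density. Caffarelli's theorem [20] says that the optimal transport map from the Gaussian with Hessian 1 to a law with Hessian at least $1/\Lambda$ is $\sqrt\Lambda$-Lipschitz. By uniqueness this map commutes with conjugation, and by monotonicity it preserves the order of the eigenvalues. By (d), the gaps of $X$ are then at most $\sqrt\Lambda$ times those of a Gaussian matrix.

The semicircle law and the concentration of $\lambda_{i_0}$ now give $\mathbb E\,{\rm Im}\,m(E+ih)\ge c_0$ for each small fixed $h$ and large $N$. Here $c_0>0$ does not depend on $h$.

Choose the root with ${\rm Re}\sqrt\Delta\ge0$. Since ${\rm Im}\,m\le{\rm Re}\sqrt\Delta+|\Pi|^{1/2}$, we can fix a small $h_0$ such that ${\rm Re}\sqrt\Delta\ge c_0/4$ throughout $\mathcal B_{h_0}$. There the factor $m+\bar\zeta_x/2+i\sqrt\Delta$ of $\Pi$ has modulus at least $c_0/4$, so (3.4) controls the other factor. We conclude that $\rho_N$ lies between two positive constants, and that on $\mathcal B_h$ with $h\le h_0$,
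$$
\|m-\mathbb Em\|_p\le\frac{C_p}{Ny},\qquad2\,\mathbb Em+\bar\zeta_x=2\pi i\rho_N+O\Big(\chi(h)+\frac1{Ny}\Big).\tag{3.6}
$$

Finally we locate the eigenvalues. Let $n(x)$ be the fraction of them below $x$, and put $n_y(x)=\frac12-\frac1\pi{\rm tr}\arctan\frac{X-x}y$. Then
$$
|n-n_y|\le Cy|m|,\qquad\pi\partial_xn_y={\rm Im}\,m,\qquad\pi\partial_yn_y={\rm Re}\,m .
$$
Use (2.3) at $y=h_0$ and integrate (3.6) down to $y=1/N$. This gives $\|n-\mathbb En\|_p\le C_p\log N/N$ for $|x-E|\le h_0$.

With $y_0=N^{-1+\epsilon/2}$, we also have $\mathbb En=\mathbb En_{y_0}+O(y_0)$. On $|x-E|\le h$ the slope of $\mathbb En_{y_0}$ is bounded below and equals $\rho_N+O(\chi(h)+N^{-\epsilon/2})$.

Inverting, $|\lambda_i-\bar\lambda_i|\le Cy_0$ for $i\in I_{h_0/2}$, outside a probability smaller than any power of $1/N$. For the other indices (a) gives the bound $N^{-1/3}$. Thus, outside such a probability,
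$$
|\lambda_i-\bar\lambda_i|\le N^{-\epsilon/3}\big(N^{-1+\epsilon}+|\bar\lambda_i-E|\big)\quad\text{for all }i.\tag{3.7}
$$
For $N^{-1+\epsilon}\le r\le h_0/2$ and $i\in I_r$, the same inversion gives
$$
\bar\lambda_i-E=\frac{i-i_0}{N\rho_N}+O(r\varepsilon_r),\qquad|I_r|=2N\rho_Nr\,(1+O(\varepsilon_r)),\tag{3.8}
$$
where $\varepsilon_r=\chi(r)+N^{-\epsilon/2}$. In particular $|I_r|\le CNr$ for every $r\ge N^{-1+\epsilon}$.

## IV. Equally Spaced Plus Random

In this section matrices are $n$ by $n$, and $\tau=n^{-1}{\rm Tr}$. Let $M\to\infty$, with $M^k/n\to0$ for every $k$. Let $A_0={\rm diag}(a_j)$, with $a_j=-M+2Mj/n$. Let $B$ be a Haar unitary conjugate of a fixed self-adjoint matrix, with
$$
\tau B=0,\qquad\|B\|\le C\sqrt M,\qquad\Gamma=\frac{\pi\,\tau(B^2)}{2M}.
$$
Suppose $|{\rm Im}\,z|$ and $|{\rm Im}\,w|$ stay in a compact subset of $(0,\infty)$, and $|{\rm Re}\,z|,|{\rm Re}\,w|\le M^{3/4}$. We claim that, in probability,
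$$
2M\,\tau\Big(\frac1{A_0-z}\,\frac1{A_0+B-w}\Big)=\int_{\mathbb R}\frac{dx}{(x-z)(x-w-i\Gamma\,{\rm sgn\,Im}\,w)}+o(1).\tag{4.1}
$$
This is a version of Fermi's golden rule.

By conjugation we may take ${\rm Im}\,w>0$. At first allow $|{\rm Re}\,w|\le3M$. Write $G=(A_0+B-w)^{-1}$ and $[\,\cdot\,]=\mathbb E\tau(\cdot)$. Let $\simeq$ denote equality up to $O(M^{-k})$ for every $k$.

Let $L_a$ be an orthonormal basis of the Lie algebra. Then $-\sum_aL_aYL_a$ equals ${\rm Tr}\,Y$ for $\beta=2$, and $({\rm Tr}\,Y-Y^t)/2$ for $\beta=1$. Take a deterministic $J$ with $\|J\|\le1$. The derivative of $[L_aB^kGJ]$ under conjugation of $B$ by $e^{sL_a}$ vanishes. Summing over $a$, we obtain for $k=0,1,2$
$$
[B^kGJ]-[B^k][GJ]-[B^kG][BGJ]+[B^{k+1}G][GJ]\simeq0.\tag{4.2}
$$
Here the transposed terms are $O(M^C/n)$. The products factorize because each trace has variance $O(M^C/n^2)$, by concentration on the special orthogonal and unitary groups [21, Section 4.4].

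Since $|[G]|\ge{\rm Im}[G]\ge M^{-2}/C$, we may put $\Sigma=[BG]/[G]$. The case $k=0$ reads $[BGJ]\simeq\Sigma[GJ]$. Combine this with $(A_0-w)G+BG=1$ and optimize over diagonal $J$. With $g_j=\mathbb EG_{jj}$, we get
$$
\frac1n\sum_j\big|(a_j-w+\Sigma)g_j-1\big|\simeq0.\tag{4.3}
$$
Now ${\rm Im}(1/g_j)\le-{\rm Im}\,w$ and $|g_j|\ge M^{-2}/C$. Using the smallest term of (4.3), we find ${\rm Im}(w-\Sigma)\ge\frac12{\rm Im}\,w$. Therefore
$$
[GJ]\simeq\tau\big((A_0-w+\Sigma)^{-1}J\big)\quad\text{for diagonal }J.\tag{4.4}
$$

In particular ${\rm Im}[G]\le C/M$ for all these $w$. So each unit interval contains a mean fraction at most $C/M$ of the eigenvalues of $A_0+B$. It follows that
$$
[\,|G|^2]\le\frac CM,\qquad|[B^kG]|\le CM^{k/2}[\,|G|\,]\le CM^{k/2-1}\log M.\tag{4.5}
$$

The cases $k=1,2$ of (4.2), with $J=1$, are
$$
\Sigma\,(1-[BG])\simeq-[B^2G],\qquad[B^2G]\,(1-[BG])\simeq\big(\tau(B^2)-[B^3G]\big)[G].
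$$
By (4.5) they imply $\Sigma=-\tau(B^2)[G]+o(1)$, and hence $|\Sigma|\le C\log M$. For $|{\rm Re}\,w|\le M^{3/4}$, (4.4) then gives
$$
2M[G]=\int_{-M}^M\frac{dx}{x-w+\Sigma}+o(1)=i\pi+o(1).
$$
Thus $\Sigma=-i\Gamma+o(1)$. Taking $J$ proportional to $(A_0-z)^{-1}$ in (4.4), and using concentration again, proves (4.1).

Formula (4.1) remains true if arbitrary random matrices of norm $o(1)$ are added in its two denominators. By Cauchy–Schwarz the change is at most $o(1)\,M\,\tau(|A_0-z|^{-2})^{1/2}\tau(|G|^2)^{1/2}$. This tends to zero in probability by (4.5).

## V. Two Times

Let $t\to0$ with $1-c(t)\le C\eta$, and write
$$
X=\varphi(0),\qquad Y=\varphi(t)=c(t)X+\sigma Z,\qquad\sigma^2=1-c(t)^2 .
$$
Here $Z=X(d_t)$, where $d_t=(e_t-c(t)e_0)/\sigma$ is a unit vector orthogonal to $e_0$. If $\sigma=0$, any such unit vector will do. We shall compute
$$
H(z,w)=\eta\,{\rm tr}\,\frac1{X-E-\eta z}\,\frac1{Y-E-\eta w}.\tag{5.1}
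$$

The idea is to move all eigenvalues of $X$ near $E$ to the point $E$, but only in the conditional law of $Z$. By (c) this changes $Z$ very little. It also makes the law of $Z$ exactly invariant under rotations of the corresponding eigenvectors, so that Section IV applies.

### Collapsing a window

Work in an eigenbasis of $X$, with uniformly random phases or signs. By (c), $\mathbb E[Z|X]$ is a covariant Lipschitz map. Hence $Z={\rm diag}(v_i)+W$, with $W$ conditionally centered. By (2.4) there is a deterministic $\bar v$ such that, with probability tending to one,
$$
|v_i-\bar v|\le C|\lambda_i-E|+N^{-1/2+\epsilon/6}\quad\text{for all }i.\tag{5.2}
$$

Given a small $\delta\ge N^{-1+\epsilon}$, replace $\lambda_i$ by $E$ for $i\in I_\delta$, and call the resulting diagonal matrix $X'$. Let $W'$ have the centered conditional law of $Z$ at the value $X'$. By (c) and (3.7) we can couple the two matrices so that
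$$
\mathbb E\|W-W'\|_{\rm HS}^2\le CN\delta^3.\tag{5.3}
$$
The law of $W'$ is invariant under the unitary group acting on the indices in $I_\delta$.

For a unit vector $d\perp e_0$, let $D(d,\delta)$ be the average of $N\mathbb E|X(d)_{ij}|^2$ over $i\ne j$ in $I_\delta$. The Poincaré and Cramér–Rao inequalities, applied conditionally with (2.1), give
$$
\Lambda^{-1}\le D(d,\delta)\le\Lambda,\qquad|D(d,\delta)-1|\le C\,(d,K^{-1}d).\tag{5.4}
$$
Moreover $\sqrt D$ is the restriction of a bounded seminorm in $d$.

The off-diagonal entries of $W'$ in $I_\delta$ all have the same variance. So (5.3) and (3.8) give $|D(d,\delta)^{1/2}-D(d,\delta')^{1/2}|\le C\sqrt\delta$ for admissible $\delta'\in[\delta/2,\delta]$. Summing over dyadic scales,
$$
D(d,\delta)=D(d,N^{-1/2})+o(1)\quad\text{if }\delta\to0 .
$$

If $\gamma>2$, then $d_t\mp\dot e_0/\|\dot e_0\|\to0$ as $t\to0^\pm$, uniformly in $T$.

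If $\gamma\le2$, then $\sigma^2/t^2\to\infty$, uniformly in $T$. The modes of $d_t$ in any fixed frequency range have squared norm $O((t^2+\sigma^4)/\sigma^2)\to0$. Hence $(d_t,K^{-1}d_t)\to0$.

In both cases $D_N$ lies between two positive constants, and for $\sigma\neq0$
$$
D(d_t,\delta)=D_N+o(1).\tag{5.5}
$$

### Removing the distant levels

Now set
$$
\ell=\log(1/\eta),\qquad M=\ell^{10},\qquad\delta=M\eta,\qquad n=|I_\delta| .
$$
Then $n=2N\rho_N\delta(1+o(1))$, and $M^k/n\to0$ for all $k$. Let $P$ project onto the indices $I_\delta$, and let $Q=1-P$. Put $\mathsf g={\rm diag}(\bar\lambda_i-E)$ and $\Omega=|\mathsf g|+\delta$.

Take $|{\rm Re}\,z|,|{\rm Re}\,w|\le M^{2/3}$, with imaginary parts as in Section IV. By Cauchy–Schwarz and (3.2), $H(z,w)$ is bounded in every $L^p$. The estimates below hold with probability tending to one.

We have $Y-E=A+\sigma W+\eta s_0$, where
$$
A={\rm diag}\big(c(t)(\lambda_i-E)+\sigma(v_i-\bar v)\big),\qquad\eta s_0=(c(t)-1)E+\sigma\bar v .
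$$
By (3.7), (5.2) and $\sigma^2\le C\eta$,
$$
|A_{ii}-\mathsf g_{ii}|\le C(\sqrt\eta+N^{-\epsilon/3})(\eta+|\mathsf g_{ii}|).\tag{5.6}
$$
With (3.7) and (3.8), this shows that $A_{PP}/\eta$ and $(X-E)_{PP}/\eta$ are both within $o(1)$ in norm of the matrix $A_0$ of Section IV.

By (b), the block of $W$ on $I_{2^k\delta}$ has norm at most $C(2^k\delta)^{1/2}$. Divide the indices into $O(\ell)$ dyadic shells. Each block of $\Omega^{-1/2}W\Omega^{-1/2}$ then has norm at most $C\delta^{-1/2}$. The same holds for $W'$. So both matrices obey
$$
\|\sigma W_{PP}\|\le C\eta\sqrt M,\qquad\|\Omega^{-1/2}\sigma W\Omega^{-1/2}\|\le C\ell M^{-1/2}.\tag{5.7}
$$

Consequently $A+\sigma W$ lies between $\mathsf g\pm C\ell M^{-1/2}\Omega$. By the min-max principle its eigenvalue number $i_0$ is $O(\eta\ell\sqrt M)$. But $Y$ has the same law as $X$, so its eigenvalue number $i_0$ is within $\eta$ of $E$. The deterministic number $s_0$ therefore satisfies $|s_0|\le CM^{3/5}$.

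The indices outside $I_\delta$ contribute little to the trace (5.1). Since ${\rm tr}\,Q|X-E-\eta z|^{-2}\le C/\delta$, Cauchy–Schwarz bounds their contribution by $O(M^{-1/2})$ in probability.

In the remaining trace we replace $W$ by $W'$. By the resolvent identity and (5.3), the mean error is at most
$$
\frac{C\eta}N\Big(\frac N\eta\Big)^{1/2}\frac\sigma{\eta^2}\,(N\delta^3)^{1/2}=C\sigma M^{3/2}\to0 .
$$

Put $w'=w-s_0$. The inverse of the $PP$ block of $(A+\sigma W'-\eta w')^{-1}$ is the Schur complement
$$
A_{PP}+\sigma W'_{PP}-\eta w'-\sigma^2W'_{PQ}\big(A_{QQ}+\sigma W'_{QQ}-\eta w'\big)^{-1}W'_{QP}.
$$
Write the matrix in parentheses as $\mathsf g_{QQ}+\mathcal E$. By (5.6) and (5.7), $\|\Omega^{-1/2}\mathcal E\,\Omega^{-1/2}\|\le CM^{-1/4}$. Also $\Omega\le2|\mathsf g|$ on $Q$, and $\|\sigma W'_{PQ}\Omega^{-1/2}\|^2\le C\eta\ell^2$.

A Neumann series shows that dropping $\mathcal E$ changes the Schur complement by at most $C\eta\ell^2M^{-1/4}=o(\eta)$ in norm. It therefore equals $\eta(A_0+B-w'+o(1))$, where
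$$
B=\frac\sigma\eta W'_{PP}-\frac{\sigma^2}\eta W'_{PQ}\,\mathsf g_{QQ}^{-1}\,W'_{QP}.\tag{5.8}
$$
This matrix is self-adjoint, and its law is unitarily invariant. Its first term has norm at most $C\sqrt M$, and its second at most $C\ell^2$.

### The width and the shift

We must show that the mean and the variance of the spectrum of $B$ are deterministic to the required accuracy. Define $\nu_0,\nu_\pm\ge0$ by
$$
\nu_0^2=\frac{\|W'_{PP}\|_{\rm HS}^2}{n\delta},\qquad\nu_\pm^2=\frac1n\sum_{i\in I_\delta}\ \sum_{j:\,\pm\mathsf g_{jj}>\delta}\frac{|W'_{ij}|^2}{|\mathsf g_{jj}|}.
$$
Each is a seminorm of $W'$ with deterministic coefficients and Lipschitz constant at most $(n\delta)^{-1/2}$. By (c) and the Hoffman–Wielandt inequality, its conditional mean is a $C(n\delta)^{-1/2}$-Lipschitz function of $X$.

Apply (2.3), first conditionally and then to $X$. We get ${\rm Var}\,\nu\le C(N\delta)^{-2}$ for each of the three. Since $\mathbb E\nu^2\le C\ell$, it follows that $\nu^2=\mathbb E\nu^2+o(1)$.

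By (5.3) and (5.5), $\mathbb E\nu_0^2=2\rho_ND_N+o(1)$ when $\sigma\ne0$. The normalized trace of the first term of (5.8) is centered, with variance at most $C/(N\eta n)$. Hence
$$
\tau B=s_1+o(1),\qquad\frac{\pi\,\tau((B-\tau B)^2)}{2M}=\Gamma_N+o(1),\qquad\Gamma_N=\frac{\pi\rho_ND_N\sigma^2}\eta,\tag{5.9}
$$
where $s_1$ is deterministic and $|s_1|\le C\ell$.

Now condition on the spectrum of $B$, and apply (4.1) to $B-\tau B$. With $s=s_0+s_1$, we find
$$
H(z,w)=\rho_N\int_{\mathbb R}\frac{dx}{(x-z)(x+s-w-i\Gamma_N\,{\rm sgn\,Im}\,w)}+o(1).\tag{5.10}
$$
The error tends to zero in probability, and hence in every $L^p$.

Time reversal removes the shift. Since $K$ is even, $(X,Y)$ and $(Y,X)$ have the same law, so $\mathbb EH(z,w)=\mathbb EH(w,z)$. We may take $z=i-s$ and $w=-i$, because $|s|\le CM^{3/5}$. Then (5.10) gives
$$
\frac1{i(2+\Gamma_N)}=\frac1{-2s+i(2+\Gamma_N)}+o(1),
$$
and therefore $s\to0$. For fixed non-real $z,w$ with ${\rm Im}\,z>0$, we have proved that in every $L^p$
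$$
H(z,w)=\frac{2\pi i\rho_N}{z-w+i\Gamma_N}\,\mathbf 1_{{\rm Im}\,w<0}+o(1).\tag{5.11}
$$
By Cauchy's formula this may be differentiated in $w$.

## VI. Density and Current Correlations

Let $G_j$ be the resolvent of $\varphi(t_j)$, and put
$$
\mathsf s_j(z)=\eta\,\big[{\rm Tr}\,G_j(E+\eta z)-\mathbb E\,{\rm Tr}\,G_j(E+\eta z)\big].
$$
For non-real $z$ in a bounded set,
$$
\|\mathsf s_j(z)\|_p\le C_p/|{\rm Im}\,z|.\tag{6.1}
$$
When $\eta|{\rm Im}\,z|\ge1/N$ this is (3.6). Otherwise it follows from (3.2) and the inequality $|m(x+iy)|\le2|m(x+i/N)|/(Ny)$, valid for $y\le1/N$.

Let $\Theta=\sum_l\alpha_l\,\mathsf s_{k_l}(w_l)$ be a real-valued finite combination, and let $F=e^{i\xi\Theta}$. Fix $j$, and fix $z$ with ${\rm Im}\,z>0$. Choose an orthonormal basis of the span of the $e_{t_k}$ with $b_1=e_{t_j}$.

Integrating by parts in $X_1=\varphi(t_j)$ gives (3.1) again, with the joint gradient $\tilde\Xi=\nabla_{X_1}U$ in place of $\Xi$. We have $\mathbb E[\tilde\Xi|X_1]=\Xi$. Conditional concentration therefore gives
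$$
\|{\rm tr}\,(\tilde\Xi-\Xi)G_j\|_2\le\frac C{N\sqrt\eta}=o\Big(\frac1{N\eta}\Big).
$$
By (3.3), (3.6) and Cauchy's formula, the quantities $R-\mathbb ER$, $(m-\mathbb Em)^2$ and $(m'-\mathbb Em')/N$ are also $o(1/(N\eta))$ in $L^2$.

Subtract from the loop equation $\mathbb EF$ times the same equation for the function 1, and multiply by $N\eta$. A change of $X_1$ changes $\varphi(t_k)$ by $c(t_j-t_k)=1+o(1)$ times as much. Using (3.6), we obtain
$$
2\pi i\rho_N\,\mathbb E[\mathsf s_j(z)F]=-\frac{2i\xi}\beta\sum_l\alpha_l\,\mathbb E\big[F\,\partial_wH_{jk_l}(z,w_l)\big]+o(1).\tag{6.2}
$$
Here $H_{jk}$ is (5.1) for the pair of times $t_j,t_k$.

By stationarity (5.11) applies to $H_{jk}$, and $\Gamma_N\to\Gamma_{jk}$. The density cancels from (6.2), leaving
$$
\mathbb E[\mathsf s_j(z)F]=i\xi\sum_l\alpha_l\,\mathcal C_{jk_l}(z,w_l)\,\mathbb EF+o(1),\qquad\mathcal C_{jk}(z,w)=-\frac2\beta\,\frac{\mathbf 1_{{\rm Im}\,w<0}}{(z-w+i\Gamma_{jk})^2}.\tag{6.3}
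$$
The error is uniform for bounded $\xi$. The case ${\rm Im}\,z<0$ follows by conjugation.

Summing (6.3) over the terms of $\Theta$ gives the differential equation of a Gaussian characteristic function. Thus the $\mathsf s_j(z)$ are jointly Gaussian in the limit, with covariance $\mathcal C_{jk}$.

For $f\in C_c^2$, let $\tilde f(x+iy)=(f(x)+iyf'(x))\psi(y)$, where $\psi\in C_c^\infty$ equals 1 near zero. The Helffer–Sjöstrand formula expresses the centered statistic of $f$ at time $t_j$ as
$$
\frac1\pi\int d^2z\ \bar\partial\tilde f(z)\,\mathsf s_j(z).
$$
Since $|\bar\partial\tilde f|\le C|y|$, (6.1) bounds the integrand in every $L^p$. The strip $|y|<r$ contributes $O(r)$. The rest is approximated by Riemann sums, uniformly in $N$. Hence these statistics converge jointly, with all their moments, to Gaussian variables.

To identify the covariance, put $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$, and consider the bilinear form
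$$
\frac1{2\beta\pi^2}\int d\xi\,|\xi|\,e^{-\Gamma_{jk}|\xi|}\,\hat f(\xi)\,\hat g(-\xi).\tag{6.4}
$$
It equals $\mathcal C_{jk}(z,w)$ for $f=(x-z)^{-1}$ and $g=(x-w)^{-1}$. The Helffer–Sjöstrand integral converges in $\dot H^{1/2}$, where $(x-z)^{-1}$ has norm $C/|y|$. So (6.4) is the covariance for all $f,g\in C_c^2$. It is the Fourier transform of (1.6), and Theorem 1 is proved. ∎

The current correlation of the limiting field follows. Suppose $K(\omega)/|\omega|^{1+\gamma}$ has a limit at infinity and $\gamma\ne2$. Put $\gamma'=\min(\gamma,2)$. In a suitable $N$-dependent unit of time, $\Gamma=|t|^{\gamma'}$. Define the current by the continuity equation. Then (1.6) gives, for $t\neq0$,
$$
\langle J(\mu,t)J(\nu,0)\rangle=\frac1{2\beta\pi^2}\frac{\partial^2}{\partial t^2}\log\big[(\mu-\nu)^2+|t|^{2\gamma'}\big].\tag{6.5}
$$
At $\mu=\nu$ this is $-\gamma'/(\beta\pi^2t^2)$, and neither $\rho_N$ nor $D_N$ appears. This is the short-time law found in [3] for the Gaussian ensemble. Special cases go back to [22].

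## VII. The Whole Spectrum

We first prove Theorem 2(a). We work with the finite-dimensional action (2.2), with constants independent of the cutoff.

The third derivative of ${\rm Tr}\,V$ is a sum of terms $A_{ij}B_{jk}C_{ki}$ weighted by second divided differences of $V'$. It is thus bounded by a constant times the product of the three Hilbert–Schmidt norms. A unit variation of $(X_a)$ changes $\varphi$ by a function bounded both in $L^\infty(dt)$ and in $L^2(dt)$. Hence $\|\nabla^3S\|\le C$.

Let $\mathcal P_s$ be the semigroup generated by $\frac2{\beta N}\nabla^2-\nabla S\cdot\nabla$. The first derivative of its flow with respect to the initial point has norm at most $e^{-s/\Lambda}$. By variation of constants, the second has norm at most $Ce^{-s/\Lambda}$.

We have $\|\nabla F\|_{\rm HS}\le C\sqrt N$ and $\|{\rm Hess}\,F\|\le C$. So ${\rm Var}\,F\le C$, and the function $\Psi=\int_0^\infty(\mathcal P_sF-\mathbb EF)\,ds$ satisfies
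$$
\|\nabla\Psi\|_{\rm HS}+\|{\rm Hess}\,\Psi\|\le C\sqrt N .
$$
Integration by parts gives
$$
\mathbb E\big[(F-\mathbb EF)e^{i\xi F}\big]=i\xi\,\mathbb E\big[\Upsilon e^{i\xi F}\big],\qquad\Upsilon=\frac2{\beta N}\nabla\Psi\cdot\nabla F,\qquad\mathbb E\Upsilon={\rm Var}\,F.\tag{7.1}
$$
The function $\Upsilon$ is $C$-Lipschitz, so ${\rm Var}\,\Upsilon\le C/N$. Solving (7.1) for the characteristic function proves (a), with error $O(\xi^2N^{-1/2})$.

For (b), note that the bound on $\|\varphi(t)\|$ extends the hypothesis to the functions $x$ and $V'(x)$. By (2.3), ${\rm Var}({\rm Tr}\,\varphi(t)-{\rm Tr}\,\varphi(0))\le C(1-c(t))$. Hence $q>0$ on some interval $(0,t_*)$ with $t_*<1$.

Choose a nonzero smooth $\psi\ge0$, compactly supported in that interval. Let $g\in C_c^\infty$ agree on $[-a,a]$ with the Chebyshev polynomial of degree $l\ge2$. Shift $\varphi(t)$ by a small multiple of $\psi(t)$ times the identity. Since $\psi(0)=0$, this does not change $G_0={\rm Tr}\,g(\varphi(0))$, and so
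$$
\int_0^T(K\psi)(t)\,{\rm Cov}({\rm Tr}\,\varphi(t),G_0)\,dt+\int_0^T\psi(t)\,{\rm Cov}({\rm Tr}\,V'(\varphi(t)),G_0)\,dt=0.\tag{7.2}
$$

The first covariance is bounded, and by hypothesis it tends to zero for each $t$. It is also bounded in $L^2[0,T]$, since ${\rm Var}\int b\,{\rm Tr}\,\varphi\,dt\le C\int b^2dt$.

The function $K\hat\psi$ is continuous and rapidly decreasing. It can therefore be approximated, in the norm $\sup(1+|\omega|)|\cdot|$, by Fourier transforms of functions in $C_c^\infty(\mathbb R)$. Their periodizations approximate $K\psi$ in $L^2[0,T]$, uniformly in $T\ge1$. So the first integral in (7.2) tends to zero.

The second integral tends to $\frac l{2\beta}(V')_l\int\psi\,q^l\,dt$. Thus the Chebyshev coefficients $(V')_l$ vanish for all $l\ge2$, and $V'$ is linear on $[-a,a]$. This proves Theorem 2. ∎

## Appendix

Let $V$ be a polynomial, and let $T\le e^{\sqrt N}$. Choose a smooth even $V_L$ which equals $V$ on $[-L,L]$, satisfies $-\kappa\le V_L''\le V''$, and has constant second derivative outside a compact set. Then $V_L\le V$, and the preceding sections apply to $V_L$.

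Under the ensemble with $V_L$, consider the centered process $v^*\varphi(t)v$, where $v$ is a unit vector and $t$ lies in a unit interval. By (a), its increments are subgaussian on the scale
$$
CN^{-1/2}\big(|v-v'|+|t-t'|^{\min(\gamma,1)/2}\big).
$$
This constant uses only the lower bound in (2.1), so it does not depend on $L$. Dudley's tail inequality [23, Section 8.1] gives, for a large fixed $L$,
$$
P\big(\sup_t\|\varphi(t)\|>L\big)\le CTe^{-N}.\tag{A.1}
$$

The ensemble with $V$ is obtained by reweighting with $\exp\{-\frac{\beta N}2\int{\rm Tr}(V-V_L)(\varphi)\,dt\}$. This factor lies in $[0,1]$, and it equals 1 outside the event in (A.1). The two ensembles are therefore exponentially close in total variation.

The statistics in the theorems are bounded by $CN$. The variables defining $E$, $\rho_N$ and $D_N$ have polynomially bounded moments in both ensembles, by uniform convexity. So all these quantities change by exponentially small amounts, and both theorems carry over. For Theorem 2(b) we take $L>a$.
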